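# BARRIER-PROJECTION AND FACTORIZED GRADIENT METHODS CAN FAIL ON SMOOTH STRONGLY CONVEX SEMIDEFINITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

On the nonnegative orthant, the gradient flow obtained from the quadratic or exponential space transformation minimizes every smooth convex function. We show that this property is lost on the cone of positive semidefinite matrices. For the factorization $X=YY^\top/4$, for the matrix exponential, and for each member of a family of matrix power transformations, we construct a $C^\infty$ strongly convex objective on which the flow from the identity matrix stays a fixed amount above the minimum forever. Its condition number can be taken arbitrarily close to one. For the factorization we also give an example, with a larger condition number, in which the failure is stable. It occurs on an open set of starting points, both for the flow and for gradient descent with every sufficiently small constant stepsize. The iterates accumulate only at strict saddle points. The examples have large dimension and are not analytic. For the flows they also exclude a uniform convergence rate on well-conditioned analytic objectives.

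KEY WORDS: space transformation, barrier-projection method, semidefinite cone, Burer–Monteiro factorization, strict saddle point, global convergence

## 1 INTRODUCTION

We ask whether the gradient method still solves a convex problem after a space transformation has removed its constraints. Evtushenko and Zhadan [10] proposed to represent a set $P$ as the image of a Euclidean space and to apply the gradient-projection method in the new variables. They formulated the resulting barrier-projection method for a general set $P$ and proved local linear convergence for the orthant. On the orthant, with a component-wise transformation, the continuous method is a gradient flow in a Hessian metric. It therefore minimizes a smooth convex function from every interior starting point [2].

For the semidefinite cone the quadratic transformation of [10] becomes the Burer–Monteiro factorization [5] with a factor of full rank. Several results suggest that global convergence should survive. Every second-order critical point of the factorized problem is a global minimizer [5, 11]. The starting points from which gradient descent converges to a strict saddle point form a null set [12]. In the limit of infinitely many columns, a convergent flow from a suitably spread initial distribution has an optimal limit [6]. None of these results controls a trajectory which has no limit.

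We prove that global convergence does not survive. The reason is that eigenvectors can rotate. In our examples the matrix has many small eigenvalues. At each moment a few of them grow, because their eigenvectors point in descent directions. Before they become appreciable, these eigenvectors are turned away and others take their place. Each small eigenvalue decays on average, and the trajectory circulates forever near a closed curve of nonoptimal equilibria.

The closest earlier results known to us differ from ours in four respects.

1. Smooth gradient trajectories without a limit are classical [1, 7], and we borrow the spiral groove of those examples. Bolte and Pauwels [4] constructed nonconvergent mirror descent sequences and central paths for convex problems. Here it is the objective value that has the wrong limit.

2. Du et al. [8] built nonconvex functions on which gradient descent needs exponential time to pass a chain of strict saddles. Here the time is infinite, in a fixed dimension, and the function is a factorized strongly convex function. The underlying effect is related to the delayed loss of stability in slow–fast systems [16].

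3. Muramatsu [15] showed that the discrete affine scaling algorithm can fail in semidefinite programming. Our failure is already present in the differential equation.

4. Matrix factorization is known to fall outside the correspondence between reparametrized gradient flows and mirror flows [3, 13]. This removes one proof of global convergence but does not decide the question. Positive results such as [17] concern objectives that depend only on the product of two different factors.

Section 2 states the theorems. Section 3 contains the construction common to both, and Sections 4 and 5 complete the proofs.

## 2 SPACE TRANSFORMATIONS OF THE SEMIDEFINITE CONE

Let $\mathbb S^n$ be the space of symmetric matrices with the Frobenius inner product and norm, and let $P$ be its positive semidefinite cone. Consider the problem
$$\text{minimize } f(X)\ \text{ subject to } X\in P, \tag{1}$$
where $f$ is smooth and convex, with gradient $f_X$ and Hessian $f_{XX}$. If $X=\xi(Y)$ has Jacobian $J$, then the gradient flow of $\tilde f=f\circ\xi$ gives the barrier-projection method
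$$\frac{dX}{dt}=-G(X)f_X(X),\qquad G=JJ^\top . \tag{2}$$

We use two kinds of transformation. The first is the factorization
$$X=\tfrac14YY^\top,\quad Y\in\mathbb R^{n\times r},\quad r\ge n,\qquad G(X)V=\tfrac12(XV+VX). \tag{3}$$

The second is spectral. Fix $\alpha\ge1$. Put $\delta(\lambda)=\lambda^{1-\alpha/2}/(1-\alpha/2)$ if $\alpha\ne2$, and $\delta(\lambda)=\log\lambda$ if $\alpha=2$. The new variable is the symmetric matrix $Y=\delta(X)$. In an eigenbasis of $X\succ0$,
$$\big(G(X)^{-1}H\big)_{ij}=\left(\frac{\delta(\lambda_i)-\delta(\lambda_j)}{\lambda_i-\lambda_j}\right)^2H_{ij}, \tag{4}$$
where the factor is $\lambda_i^{-\alpha}$ if $\lambda_i=\lambda_j$. The values $\alpha=1$ and $\alpha=2$ give $X=Y^2/4$ and $X=e^Y$. When speaking of (3) we put $\alpha=1$.

Gradient descent on $\tilde f$ for the factorization (3) reads
$$Y_{k+1}=S_kY_k,\qquad X_{k+1}=S_kX_kS_k,\qquad S_k=I-\tfrac12h_kf_X(X_k). \tag{5}$$

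On the orthant these transformations give the system $dx^i/dt=-(x^i)^\alpha f_{x^i}$ of [10]. Let $B_\psi$ be the Bregman distance of $\sum_i\psi(x^i)$, where $\psi''(s)=s^{-\alpha}$. Differentiating $B_\psi(z,x(t))$ gives the known estimate [2]
$$f(x(t))-f(z)\le B_\psi(z,x_0)/t\qquad\text{for all } z>0. \tag{6}$$
For matrices the following weaker statement is essentially known (compare [6]).

**Lemma 2.1.** *If a solution of (2), (3) with $X(0)\succ0$ converges, then its limit solves (1). In particular, if $f$ is analytic, every bounded solution with $X(0)\succ0$ converges to a solution of (1).*

**Proof.** Let $X_\infty$ be the limit and $V=f_X(X_\infty)$. The limit is an equilibrium, so $\langle X_\infty,V\rangle=0$. The columns of $Y(t)$ span the solutions of $\dot y=-f_X(X(t))y/2$. Hence all these solutions are bounded.

Suppose that $V$ has negative eigenvalues, all at most $-\gamma<0$. Let $\Pi$ be the corresponding spectral projector and put $s=\|\Pi y\|^2-\|y-\Pi y\|^2$. Then $\dot s\ge\gamma\|\Pi y\|^2-o(1)\|y\|^2$. For large $t$ this gives $\dot s\ge\gamma s/2$ whenever $s>0$, so some solution is unbounded. This contradiction shows that $V\succeq0$.

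The last assertion follows from the convergence theorem of Łojasiewicz [14], applied to $\tilde f$. □

We now state the main results.

**Theorem 2.1.** *Let $G$ be given by (3), or by (4) with any $\alpha\ge1$, and let $0<\varepsilon<1$. There exist $n$ and $f\in C^\infty(\mathbb S^n)$ with the following properties.*

*(a) At every point the eigenvalues of $f_{XX}$ lie in $[1-\varepsilon,1+\varepsilon]$. The minimum of $f$ is zero and is attained at a positive definite matrix.*

*(b) The solution of (2) with $X(0)=I$ is bounded and positive definite, and $f(X(t))\ge1$ for all $t\ge0$.*

**Theorem 2.2.** *There exist $n$, a strongly convex $f\in C^\infty(\mathbb S^n)$ with bounded Hessian and positive definite minimizer, a smooth closed curve $\Gamma\subset P$, a neighborhood $U$ of $I$ and a number $h_*>0$ with the following properties.*

*(a) Let $X_0\in U$, $0<h_k\le h_*$ and $\sum h_k=\infty$. Then the sequence $X_k$ in (5) is bounded, its set of limit points is $\Gamma$, and*
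$$\lim_{k\to\infty}f(X_k)\ge\min f+\tfrac12 .$$
*The same holds for the solution of (2), (3) from $X_0$.*

*(b) For every $r\ge n$, each $Y$ with $YY^\top/4\in\Gamma$ is a critical point of $\tilde f$ at which the Hessian has an eigenvalue not exceeding $-1/8$.*

Theorem 2.2 is consistent with [12], because the iterates do not converge to any single saddle point.

**Corollary 2.1.**

*(a) In Theorem 2.2 let $Y_0$ have independent centered Gaussian entries of variance $4/r$. The probability that the stated failure occurs tends to one as $r\to\infty$.*

*(b) Let $f$ be given by Theorem 2.1 for (3). Consider the Wasserstein gradient flow of the convex functional $\mu\mapsto f(\int ww^\top d\mu(w))$. Started from the standard Gaussian law, or from the uniform law on the sphere of radius $\sqrt n$, it does not approach the minimum value.*

*(c) Fix $G$, $\varepsilon$, $n$ and $f$ as in Theorem 2.1. For every $T$ there is an analytic function, with the same Hessian bounds and arbitrarily close to $f$ in $C^1$, whose trajectory from $I$ is still at least $1/2$ above its minimum at time $T$.*

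**Proof.** (a) By the law of large numbers, $X_0\to I$ in probability.

(b) The particles move by $\dot w=-2f_Xw$. Their second-moment matrix therefore solves (2), (3) from $I$, with time multiplied by four.

(c) Convolve $f$ with a Gaussian of small variance. The result is analytic and has the same Hessian bounds. It tends uniformly to $f$ together with its gradient, so the trajectories converge on $[0,T]$. □

By (b), the convergence hypothesis in the theorem of Chizat and Bach [6] cannot simply be omitted. By (c), no analogue of (6) holds for these flows, even on analytic objectives.

## 3 A CLOSED CURVE OF NONOPTIMAL EQUILIBRIA

Let $N$ be a large integer and put
$$\eta=N^{-2/3},\qquad \ell=N^2 .$$
Thus $\eta\sqrt N$ is small and $\eta N$ is large. The letters $c$ and $C$ denote positive absolute constants. Fix a smooth function $\chi$ equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$.

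We shall use the following device three times. Let $Z(s)$ be a curve and let $s(X)$ be a smooth function with $s(Z(s))=s$. If $\gamma'=\langle R,Z'\rangle$, then
$$X\mapsto\gamma(s)+\langle R(s),X-Z(s)\rangle,\qquad s=s(X), \tag{7}$$
has value $\gamma(s)$ and gradient $R(s)$ at $Z(s)$.

Let $b(t)=\exp(-1/(4-t^2))$ for $|t|<2$ and $b(t)=0$ otherwise. Put
$$\beta(t)=b(t)\Big(\sum_{k\in\mathbb Z}b(t-k)^2\Big)^{-1/2},\qquad \nu(t)=\big(\beta(t-k)\big)_{k\in\mathbb Z}.$$
The vector $\nu(t)$ is a nonnegative unit vector with at most four nonzero entries. Since $(\log b)''<0$, the ratio of two adjacent positive entries has a nonzero derivative. Use the entries $j$ and $j+1$, where $j\le t\le j+1$. For $|t-t'|\le\frac12$ one of them satisfies
$$\nu_k(t),\ \nu_k(t')\ge c,\qquad |\nu_k(t)-\nu_k(t')|\ge c|t-t'|. \tag{8}$$
The same ratio shows that $\nu$ is injective. The supports are disjoint if $|t-t'|\ge4$, so shift invariance and compactness give
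$$\max_k|\nu_k(t)-\nu_k(t')|\ge c\min\{1,|t-t'|\}\qquad\text{for all }t,t'. \tag{9}$$

For $0\le t\le N$ we regard $\nu(t)$ as a vector with entries $k=-1,\dots,N+1$. Let $M_0$ be the diagonal matrix with entries $2\eta+k/N$ for these $k$. Then $\eta I\preceq M_0\preceq2I$. For $\sigma\in\mathbb R/\ell\mathbb Z$ and $1\le i\le N$ define
$$p_i(\sigma)=\sum_{j\in\mathbb Z}\beta(\sigma/N-i-jN),\qquad v_i=\nu(Np_i),\qquad \Pi_i=v_iv_i^\top,$$
$$Z_i=(I-\Pi_i)M_0(I-\Pi_i),\qquad a_i=\eta-p_i .$$
We have $\sum p_i^2=1$. We call the block $i$ *active* if $p_i>0$. At most four blocks are active at a time.

The kernel of $Z_i$ is spanned by $v_i$, and its other eigenvalues lie in $[\eta,2]$. Differentiating $v_i^\top Z_iv_i=0$ gives
$$\langle\Pi_i,Z_i'\rangle=0. \tag{10}$$
Form the block-diagonal matrices $Z=\bigoplus Z_i$, $V=\bigoplus a_i\Pi_i$ and $M=\bigoplus M_0$.

**Lemma 3.1.** *For large $N$ the curve $Z$ is embedded. It has a tubular neighborhood of absolute radius $r_0<1/4$ in which the parameter $\sigma(X)$ of the nearest point is smooth, with gradient and Hessian bounded by $C$. On the space of block-diagonal matrices there is a smooth function $f_1$ which equals $\frac12\|X-M\|^2$ near $M$, whose Hessian differs everywhere from the identity operator by at most $CN^{-1/6}$, and which has value $1/2$ and gradient $V(\sigma)$ at each point $Z(\sigma)$.*

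**Proof.** Call a function of $\sigma$ *small* if it and its first three derivatives are bounded by $CN^{-1/6}$. Put $B=\bigoplus p_i\Pi_i$. Then $\|B\|=1$. The first three derivatives of $B$ are bounded by $C$, since those of $Np_i$ are bounded and vanish for inactive blocks.

We have $M_0v_i=(2\eta+p_i)v_i+m_i/N$, where $m_i$ has entries $(k-t)\beta(t-k)$ at $t=Np_i$. The vector $m_i$ and its first three derivatives are bounded by $C$. Since $\eta\sqrt N=N^{-1/6}$, both $Z-M+B$ and $V+B$ are small. Therefore
$$R=V-Z+M,\qquad \gamma=\tfrac12-\tfrac12\|Z-M\|^2$$
are small. By (10), $\gamma'=\langle R,Z'\rangle$.

For nonnegative unit vectors $v,\bar v$ and numbers $p,\bar p\ge0$,
$$\|pvv^\top-\bar p\,\bar v\bar v^\top\|^2\ge(p-\bar p)^2+p\bar p\,\|v-\bar v\|^2 .$$
Let $s$ be the distance between $\sigma$ and $\bar\sigma$ on the circle. If $s\le N/2$, then (8) gives a block with $p_i,\bar p_i\ge c$ and $N|p_i-\bar p_i|\ge cs$. By (9), $\|v_i-\bar v_i\|\ge c\min\{1,s\}$ for this block. If $s\ge N/2$, then (9) gives a block with $|p_i-\bar p_i|\ge c$. In both cases $\|B(\sigma)-B(\bar\sigma)\|\ge c\min\{1,s\}$. Hence, for large $N$,
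$$\|Z(\sigma)-Z(\bar\sigma)\|\ge c\min\{1,s\}.$$

In particular $\|Z'\|\ge c$. If $r_0$ is a small absolute constant, all points of the curve within distance $r_0$ of a given $X$ lie on one short arc. On that arc the second derivative of $\|X-Z(\sigma)\|^2$ is at least $c$. So the nearest point is unique, and implicit differentiation of $\langle X-Z,Z'\rangle=0$ gives the bounds on $\sigma(X)$.

Now put
$$f_1(X)=\tfrac12\|X-M\|^2+\chi\big(2\|X-Z\|^2/r_0^2\big)\,\big[\gamma+\langle R,X-Z\rangle\big],$$
where $Z$, $R$, $\gamma$ are evaluated at $\sigma(X)$ and the second term is zero outside the tube. The Hessian of that term has operator norm at most $CN^{-1/6}$. The term vanishes near $M$ because $\|Z-M\|>1/2$. The value and gradient on the curve follow from (7). □

To make room for a spiral we take two copies. Let $\mathcal D$ be the space of block-diagonal matrices $D=(D^1,D^2)$ with $2N$ blocks, and put
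$$f_2(D)=f_1(D^1)+f_1(D^2),\qquad \mathbb T=\{(Z(\sigma_1),Z(\sigma_2))\}.$$
On the torus $\mathbb T$ the function $f_2$ equals one and has gradient $\bigoplus_{i=1}^{2N}a_i\Pi_i$. Near $\mathbb T$ we write $\sigma_j=\sigma(D^j)$.

Consider the strip
$$\sigma_1=u,\qquad \sigma_2=u+u^{-1}+\zeta u^{-3}\pmod\ell,\qquad |\zeta|\le1. \tag{11}$$
For large $u$ its turns are disjoint, since $u^{-1}-(u+\ell)^{-1}>2u^{-3}$. Thus $u$ and $\zeta$ are smooth functions of $D$ over the strip. The strip accumulates on the diagonal $\sigma_1=\sigma_2$. Each block is active only when $u$ lies in certain intervals of length $5N$ which repeat with period $\ell$. We call them the *windows* of that block.

**Definition 1.** *A smooth function of $u$, and possibly of further variables ranging over bounded sets, is negligible if it and each of its derivatives are $O(u^{-k})$ for every $k$ as $u\to\infty$.*

An example is
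$$\omega(u)=e^{-u/\ell}.$$
For a large number $u_1$ define over the strip the cutoff
$$\Omega(D)=\chi(\zeta)\,\big(1-\chi(u/u_1)\big)\,\chi\big(2\operatorname{dist}(D,\mathbb T)^2/r_0^2\big).$$

**Lemma 3.2.** *If $H(u,\zeta,D)$ is negligible, then $\Omega H$, extended by zero, belongs to $C^\infty(\mathcal D)$. Its derivatives vanish where $\sigma_1=\sigma_2$, and its $C^2$ norm tends to zero as $u_1\to\infty$.*

**Proof.** Away from the set $\sigma_1=\sigma_2$ the turns are locally finite, and the cutoffs give smoothness. The derivatives of $u$ and $\zeta$ with respect to $D$ grow at most polynomially in $u$. So every derivative of $\Omega H$ is $O(u^{-k})$ for all $k$, uniformly in $u_1$. Since $|\sigma_2-\sigma_1|$ is of order $1/u$ on the strip, all the assertions follow. □

## 4 FAILURE OF THE CONTINUOUS METHODS

We first find a trajectory in $\mathcal D$ which follows the spiral, and then connect it to the identity matrix.

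**Lemma 4.1.** *Let $G$ be given by (3) or (4). Arbitrarily close to $f_2$ in $C^2$ there is a function $\varphi\in C^\infty(\mathcal D)$, equal to $f_2$ near $(M,M)$, for which (2) has a bounded positive definite solution $D(t)$ with $\varphi(D(t))\to1$.*

**Proof.** Evaluate $Z_i$, $\Pi_i$, $a_i$ along the line $\zeta=0$ in (11), and let a prime denote $d/du$. Put
$$z_i(u)=\int_1^u\frac{a_i(s)}{\omega(s)}\,ds .$$
Since $a_i=\eta$ outside the windows and $a_i\ge\eta-1$ inside them,
$$\omega z_i\ge(1-o(1))\,\eta\ell-5N\sum_{j\ge0}e^{-j}\ge1$$
for large $u$. Here we used $\eta\ell=N^{4/3}$. Moreover $(\omega z_i)'=a_i-\omega z_i/\ell$, so $\omega z_i$ and all its derivatives are bounded.

Define
$$\lambda_i=e^{-z_i}\quad(\alpha=1),\qquad \lambda_i=\big((\alpha-1)z_i\big)^{-1/(\alpha-1)}\quad(\alpha>1).$$
Then $\omega\lambda_i'=-a_i\lambda_i^\alpha$.

The functions $\lambda_i$ and $\omega\,\delta(\lambda_i)^j$, $j=0,1,2$, are negligible. For $\alpha=1$ this follows from $z_i\ge1/\omega$. For $\alpha>1$ the function $\lambda_i$ equals $\omega^{1/(\alpha-1)}$ times a function which is bounded away from zero and is bounded with all its derivatives. If $\alpha\le2$, then $\delta(\lambda_i)$ and its derivatives grow at most linearly in $u$. If $\alpha>2$, the worst term $\omega\,\delta(\lambda_i)^2$ carries the power
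$$\omega^{1+(2-\alpha)/(\alpha-1)}=\omega^{1/(\alpha-1)} .$$

Consider the positive definite path $\hat D(u)=\bigoplus(Z_i+\lambda_i\Pi_i)$, traversed with $du/dt=\omega(u)$. It solves (2) provided that the gradient along it equals
$$\hat V=-\omega\,G(\hat D)^{-1}\hat D'=\bigoplus a_i\Pi_i-\omega\,G(\hat D)^{-1}H,\qquad H=\bigoplus(Z_i'+\lambda_i\Pi_i').$$

By (10), $v_i^\top H_iv_i=0$. So $H_i$ is the sum of a matrix acting on $v_i^\perp$ and a matrix $yv_i^\top+v_iy^\top$ with $y\perp v_i$. Write $\bar Z_i=Z_i+\Pi_i\succeq\eta I$. On the first summand $G(\hat D)^{-1}$ acts as $G(\bar Z_i)^{-1}$. In the second it replaces $y$ by
$$2(\bar Z_i+\lambda_iI)^{-1}y\qquad\text{or}\qquad\big(\delta(\bar Z_i)-\delta(\lambda_i)I\big)^2(\bar Z_i-\lambda_iI)^{-2}y$$
in cases (3) and (4), respectively. Hence $\omega G(\hat D)^{-1}H$ is negligible. So are
$$\Delta=\hat V-\nabla f_2(\hat D),\qquad \gamma(u)=-\int_u^\infty\langle\Delta,\hat D'\rangle\,ds .$$

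Put
$$\varphi(D)=f_2(D)+\Omega(D)\big[\gamma(u)+\langle\Delta(u),D-\hat D(u)\rangle\big].$$
By (10), for large $u$ the point of $\mathbb T$ nearest to $\hat D(u)$ is $\bigoplus Z_i(u)$. So $\hat D(u)$ has strip coordinates $(u,0)$, and (7) gives $\nabla\varphi(\hat D)=\hat V$. Finally $u(t)\to\infty$, and Lemma 3.2 completes the proof. □

Now let $n=2N(N+3)+d$. We split $X\in\mathbb S^n$ into its first $2N$ diagonal blocks $D\in\mathcal D$, a last diagonal block $W\in\mathbb S^d$, and the off-diagonal part $E$. For $\varphi\in C^\infty(\mathcal D)$ put
$$\hat f(X)=\varphi(D)+\tfrac12\|W-\tfrac12I\|^2+\tfrac12\|E\|^2. \tag{12}$$

**Lemma 4.2.** *Let $D(t)$, $t\ge1$, be a positive definite solution of (2) for $\varphi$, and let $\varepsilon>0$. Let $w(t)$ solve $\dot w=-w^\alpha(w-\frac12)$, $w(0)=1$. There exist $d$ and $f\in C^\infty(\mathbb S^n)$ such that $\|f_{XX}-\hat f_{XX}\|\le\varepsilon$ everywhere, $f=\hat f$ wherever $\operatorname{tr}W/d\le w(1)$, and the solution of (2) for $f$ from $I$ is positive definite and equals $D(t)\oplus w(t)I$ for $t\ge1$.*

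**Proof.** Extend $D(t)$ to a smooth positive definite path in $\mathcal D$ for $t\ge0$, which starts at $I$ and solves (2) for $\varphi$ near $t=0$. Put
$$\Delta(t)=-G(D(t))^{-1}\dot D(t)-\nabla\varphi(D(t)),\qquad \gamma(t)=-\int_t^\infty\langle\Delta,\dot D\rangle\,ds .$$
The function $\Delta$ vanishes near $t=0$ and for $t\ge1$. Let $t(w)$ be the inverse of the decreasing function $w(t)$, and define
$$\Psi(D,w)=\chi(\|D\|^2/\Lambda^2)\big[\gamma(t)+\langle\Delta(t),D-D(t)\rangle\big],\qquad t=t(w).$$
Extend $\Psi$ by zero for $w\le w(1)$ and by $\Psi(D,1)$ for $w\ge1$. It is smooth. For large $\Lambda$ the computation behind (7) gives $\Psi_D=\Delta(t)$ and $\Psi_w=0$ at $(D(t),w(t))$. So $D(t)\oplus w(t)I$ solves (2) for
$$f=\hat f+\Psi(D,\operatorname{tr}W/d),$$
whatever the value of $d$.

We have $\|\Psi_{DD}\|=O(1/\Lambda)$. Choose $\Lambda$ so that this is below $\varepsilon/2$. The other second derivatives of $\Psi$ are bounded independently of $d$, while the functional $W\mapsto\operatorname{tr}W/d$ has norm $d^{-1/2}$. It remains to take $d$ large. □

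**Proof of Theorem 2.1.** Apply Lemmas 3.1, 4.1 and 4.2, allowing a Hessian error of $\varepsilon/3$ in each. The resulting $f$ equals $\frac12\|X-X_*\|^2$ near $X_*=M\oplus M\oplus\frac12I$, which proves (a). Along the solution from $I$ the value of $f$ is nonincreasing and tends to one, which proves (b). □

## 5 STABLE FAILURE OF THE FACTORIZED GRADIENT METHOD

In this section $G$ is given by (3). We make the spiral attracting.

Let $\mathcal M\subset\mathcal D$ be the manifold of matrices whose blocks are positive semidefinite of corank one. At $q\in\mathcal M$ the form $\operatorname{tr}(VqV)$, $V\in\mathcal D$, vanishes exactly on the normal space. It therefore defines a Riemannian metric on $\mathcal M$. A function with Euclidean gradient $V$ has Riemannian gradient $G(q)V$, of squared length $\operatorname{tr}(VqV)$.

The restriction of $f_2-1$ to $\mathcal M$ vanishes on $\mathbb T$ together with its differential. Fix $L$ so large that the function
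$$Q=f_2-1+L\operatorname{dist}(\cdot,\mathbb T)^2$$
on $\mathcal M$ has positive definite Hessian in the directions transversal to $\mathbb T$.

Choose a smooth function $\vartheta(s)$, equal to $Ls^2$ near zero and constant for $s\ge r_0/2$, with $0\le\vartheta'\le\epsilon$ and $\vartheta''\ge-\epsilon$. The Hessian of the distance to $\mathbb T$ is bounded below at distances in $(0,r_0/2]$. Hence for small $\epsilon$ the Hessian of $\vartheta(\operatorname{dist}(\cdot,\mathbb T))$ is at least $-1/10$, and $\vartheta\le1/2$. Put
$$\varphi=f_2+\vartheta(\operatorname{dist}(\cdot,\mathbb T))+\Omega\,\omega(u)(1+\zeta^2). \tag{13}$$
For large $N$ and $u_1$, Lemmas 3.1 and 3.2 show that $\varphi$ is smooth and that its Hessian is bounded and at least $1/2$.

We study (5) for the function (12), with this $\varphi$ and any $d\ge0$. The constants $c$ and $C$ remain absolute, whereas $C'$ and the constants in $O(\cdot)$ may depend on $N$, $\varphi$ and $d$. Two positive numbers $\omega_0$ and $h_0$ are taken sufficiently small after these data are fixed. The symbol $o(1)$ refers to $\omega_0,h_0\to0$.

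Let $F$ be the restriction of $\varphi-1$ to $\mathcal M$. Consider the points of a small fixed neighborhood of $\mathbb T$ in $\mathcal M$ which lie over the part $u>u_1$, $|\zeta|<1/2$ of the strip. There $Q\ge0$ and
$$F=Q+\omega(1+\zeta^2)=(1+\mu)\,\omega,\qquad \mu=\zeta^2+Q/\omega\ge0 .$$

**Definition 2.** *The channel $\mathcal C$ is the set of these points at which $F<\omega_0$ and $\mu<1/N$.*

**Lemma 5.1.** *In $\mathcal C$ the length $g$ of the Riemannian gradient of $F$ satisfies*
$$c\,\omega/\ell\le g\le C'\sqrt\omega .$$
*If in addition $\mu\ge1/(2N)$, then $g\ge u\omega$.*

**Proof.** Cover $\mathbb T$ by finitely many charts $(\sigma_1,\sigma_2,y)$ of $\mathcal M$ in which $\mathbb T=\{y=0\}$. The spiral term does not depend on $y$. The norm of $Q_y$ is comparable to $\sqrt Q$, and $Q_{\sigma_j}=O(Q)$. This gives $g\le C'(\sqrt Q+u^3\omega)\le C'\sqrt\omega$.

The vectors $\partial/\partial\sigma_j$ have Riemannian length at most $C$ on $\mathbb T$, and hence near it. Indeed, $Z=AA^\top$ with $A=\bigoplus(I-\Pi_i)M_0^{1/2}$ and $\|A'\|\le C$, so that
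$$|\langle V,Z'\rangle|=2|\langle VA,A'\rangle|\le C\sqrt{\operatorname{tr}(VZV)} .$$

Differentiate $F$ with respect to $y$, with respect to $u$ at fixed $\zeta$ and $y$, and with respect to $\sigma_2$ at fixed $\sigma_1$ and $y$. We obtain
$$g\ge\sqrt Q/C',\qquad g\ge c(\omega/\ell-C'Q),\qquad g\ge c(\omega|\zeta|u^3-C'Q).$$
If $Q\ge\omega^{3/2}$, the first inequality gives both lower bounds of the lemma. If $Q<\omega^{3/2}$, the second gives $g\ge c\omega/\ell$. In that case $\mu\ge1/(2N)$ implies $\zeta^2\ge1/(3N)$, and the third gives $g\ge u\omega$. □

Let $X\succeq0$ be close to $\mathbb T\oplus\frac12I$. For $1\le i\le2N$ let $e_{ii}$ be the least eigenvalue of the $i$-th diagonal block. Replacing these eigenvalues by zero gives a point $q(X)\in\mathcal M$. Give the block $W$ the index $0$ and put $e_{00}=\|W-\frac12I\|$, $p_0=0$, $a_0=\eta$. For $i\ne j$ let $e_{ij}$ be the norm of the block $E_{ij}$. Put
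$$\rho(X)=\max_{i,j} e_{ij}.$$
The quantities $F,g,u,\omega,\mu,p_i,a_i$ are evaluated at $q(X)$. A plus sign marks values after one step of (5).

**Lemma 5.2.** *If $q(X)\in\mathcal C$, $\rho\le\omega^3$ and $0<h\le h_0$, then $q(X^+)\in\mathcal C$ and*
$$F^+\le F-\tfrac12hg^2,\qquad |u^+-u|\le Chg,\qquad \mu^+\le\max\{\mu,\ 3/(4N)\}, \tag{14}$$
$$e_{ij}^+\le\big(1-\tfrac12h\eta+\tfrac12h(p_i+p_j)\big)e_{ij}+C'h\rho^2. \tag{15}$$

**Proof.** The quotient $(q^+-q)/h$ is a smooth function of $(X,h)$. If $\rho=0$, the step preserves the block structure and the ranks. The quotient then equals $-G(q)V+hVqV/4$, where $V=\nabla\varphi(q)$. Since $\|VqV\|\le g^2$, in general
$$q^+=q-hG(q)V+O(h\rho+h^2g^2).$$
Here $\|G(q)V\|\le2g$, and $\rho=o(g^2)$ by Lemma 5.1. Taylor's formula for $\varphi$ and the gradient bound for $\sigma$ in Lemma 3.1 give the first two inequalities in (14). The step has length $O(\sqrt\omega)=o(u^{-3})$. Thus $q^+$ lies over the same turn of the strip, with $|\zeta^+|<1/2$.

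We have $\omega^+\ge\omega(1-Chg/\ell)$ and $1+\mu=F/\omega$. If $\mu<1/(2N)$, it follows that $\mu^+\le3/(4N)$. Otherwise $g\ge u\omega\ge uF/2$, so $F^+\le F(1-hgu/4)$. As $u$ is large, this gives $\mu^+\le\mu$. We have proved (14) and the inclusion $q^+\in\mathcal C$.

For (15), let $X_i$ and $V_i$ be the diagonal blocks of $X$ and of $\hat f_X(X)$, and put $S_i=I-hV_i/2$. The off-diagonal part of $\hat f_X(X)$ is $E$. Expanding (5) gives
$$X_i^+=S_iX_iS_i+O(h\rho^2),$$
$$E_{ij}^+=E_{ij}-\tfrac h2\big[(X_i+V_i)E_{ij}+E_{ij}(X_j+V_j)\big]+O(h^2e_{ij}+h\rho^2).$$

For $i\ge1$ we have $X_i=Z_i+o(1)$ and $V_i=a_i\Pi_i+o(1)$. The nonzero eigenvalues of $Z_i$ are at least $\eta\ge a_i$. Hence $X_i+V_i\succeq(a_i-o(1))I$, and this also holds for $i=0$. This proves (15) for $i\ne j$.

For $i=j\ge1$, let $v$ be the unit eigenvector of $X_i$ belonging to $e_{ii}$. The Rayleigh quotient of $S_iX_iS_i$ at $S_i^{-1}v$ is
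$$e_{ii}/\|S_i^{-1}v\|^2=\big(1-ha_i+h\,o(1)\big)e_{ii},$$
which gives (15). Finally, $W^+-\frac12I=(1-\frac h2)(W-\frac12I)+O(h\rho^2)$, which gives (15) for $i=j=0$. □

The next lemma shows that each block is active for too small a fraction of the time to undo its decay. With a large absolute constant $C_1$, put
$$T(X)=\frac{C_1\ell^2}{N\,F(q(X))},\qquad \mathcal U_d=\{X\succ0:\ q(X)\in\mathcal C,\ \ \rho(X)<e^{-4T(X)}\}.$$
The set $\mathcal U_d$ is open in $\mathbb S^n$.

**Lemma 5.3.** *Let $X_0\in\mathcal U_d$, $T=T(X_0)$, $0<h_k\le h_0$ and $t_k=\sum_{j<k}h_j$. Then for all $k$ the hypotheses of Lemma 5.2 hold at $X_k$, and*
$$ct_k\le\ell^2/F_k\le Ct_k+8\ell^2/F_0, \tag{16}$$
$$\rho_k\le e^{-2T-\eta t_k/4}. \tag{17}$$

**Proof.** The assertions hold for $k=0$ when $\omega_0$ is small. Suppose they hold up to the index $k$. By Lemma 5.2, $q_{k+1}\in\mathcal C$.

*Proof of (16) at $k+1$.* By (14) and Lemma 5.1, $F_{j+1}\le F_j-ch_jF_j^2/\ell^2$. This gives the left inequality.

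The right inequality is clear if $F_0\le8F_{k+1}$. Otherwise let $m$ be the first index with $F_m\le8F_{k+1}$. One step changes $u$ by $o(1)$, and $\omega\le F\le(1+1/N)\omega$ in the channel. Hence $F_m\ge4F_{k+1}$ and $u_{k+1}-u_m\ge\ell$. By (14) and the Cauchy–Schwarz inequality,
$$\ell^2\le C\Big(\sum_{j=m}^kh_jg_j\Big)^2\le Ct_{k+1}\sum_{j=m}^kh_jg_j^2\le Ct_{k+1}F_{k+1}.$$

*The active time of a block.* Consider a window $[s,s+5N]$ of the block $i$, and the steps $j\le k$ with $u_j$ in this window. Before and after each such step, $F$ lies between $(1-6/N)\omega(s)$ and $(1+1/N)\omega(s)$. The step decreases $F$ by at least $ch_j\omega(s)^2/\ell^2$. Since $F$ is monotone, these stepsizes sum to at most $C\ell^2/(N\omega(s))$.

For the visited windows, the numbers $\omega(s)$ are at least $F_k/2$ and belong to a geometric progression with ratio $e$. Summing over the windows and using (16), we get
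$$\sum_{j\le k}h_jp_i(q_j)\le\frac{C\ell^2}{NF_k}\le\frac{\eta t_k}8+T, \tag{18}$$
because $\eta N$ and $C_1$ are large.

*Proof of (17) at $k+1$.* Put $t=t_{k+1}$. Iterating (15) and using (18), we obtain
$$\rho_{k+1}\le e^{T+\eta t/8}\Big[e^{-\eta t/2}\rho_0+C'\sum_{j\le k}h_je^{-\eta(t-t_{j+1})/2}\rho_j^2\Big]\le e^{-3T-3\eta t/8}(1+C't).$$
This implies (17), since $T$ is as large as we wish when $\omega_0$ is small.

Finally, (16) gives $1/\omega_{k+1}\le C'(t+T)$. Together with (17) this yields $\rho_{k+1}\le\omega_{k+1}^3$ and closes the induction. □

As the stepsizes tend to zero, the iterates (5) converge to the solution of (2), (3) on bounded time intervals, locally uniformly in the starting point. So (16), (17) and the bound $\mu\le\max\{\mu_0,3/(4N)\}$ also hold for the flow.

**Proof of Theorem 2.2.** First take $d=0$. Choose a point of $\mathbb T$ with $\zeta=0$ and $u$ large, and add a very small positive multiple of $\bigoplus\Pi_i$. This gives a block-diagonal point of $\mathcal U_0$ with $\mu=0$. Let $D(t)$, $t\ge1$, be the flow starting there at time one.

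Apply Lemma 4.2 with $\varepsilon=1/4$ to obtain $d$ and $f$. The Hessian of $f$ is bounded and at least $1/4$. Its minimizer is $M\oplus M\oplus\frac12I$, and $\min f=\max\vartheta\le1/2$.

The flow of $f$ from $I$ is $X(t)=D(t)\oplus w(t)I$ for $t\ge1$. By Lemma 5.3 for $d=0$, and since $w(t)-\frac12\le e^{-t/2}$, it satisfies
$$F\to0,\qquad \mu\le\frac3{4N},\qquad \rho=O(e^{-\eta t/4}),\qquad 4T(X(t))\le\frac{Ct}N+O(1).$$
Because $\eta N$ is large, $X(t)\in\mathcal U_d$ for all large $t$, however small the threshold $\omega_0$ for this $d$ may be.

Since $\mathcal U_d$ is open, there are a neighborhood $U$ of $I$ and a number $h_*\le h_0$ such that every trajectory described in (a) enters $\mathcal U_d$. We take $\omega_0$ so small that $f=\hat f$ near all points with $\rho\le\omega_0^3$. Lemma 5.3 then governs the rest of the trajectory.

By (16) and (17), $F\to0$ and $\rho\to0$. Hence $Q\to0$, and $u\to\infty$ with increments tending to zero. The limit set is therefore
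$$\Gamma=\{Z(\sigma)\oplus Z(\sigma)\oplus\tfrac12I:\ \sigma\in\mathbb R/\ell\mathbb Z\}.$$
On $\Gamma$ we have $f=1$, which proves (a).

Let $X=YY^\top/4\in\Gamma$. The gradient $f_X=\bigoplus a_i\Pi_i\oplus0$ annihilates $X$, so $Y$ is critical. Some block has $p_i\ge1/2$, and thus $a_i\le-1/4$. As $X$ is singular and $r\ge n$, there is a unit vector $z$ with $Yz=0$. Regarding $v_i$ as a vector in $\mathbb R^n$, we have
$$\tilde f(Y+s\,v_iz^\top)=f(X+\tfrac14s^2v_iv_i^\top)=f(X)+\tfrac14a_is^2+O(s^4).$$
This proves (b). □

## 6 CONCLUSION

The global convergence of barrier-projection flows on the orthant does not pass to the matrix transformations (3) and (4), even for objectives whose Hessian is almost the identity. For the factorization, the absence of spurious local minima and the avoidance of each individual strict saddle do not together imply that gradient descent approaches the minimum from almost every starting point.

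The results have definite limits. We have not tried to reduce the dimension. Theorem 2.1 concerns one trajectory and claims no stability, while Theorem 2.2 is stable but does not have condition number close to one. The discrete statement concerns gradient steps in the variable $Y$, not Euler steps in $X$. By Lemma 2.1, the permanent failure of the factorized flow on a bounded trajectory requires a nonanalytic objective, although Corollary 2.1 shows that analyticity gives no uniform rate. Arguments that assume convergence of the factorized flow, as is done in [6] and in the study of implicit regularization [9], thus rely on a hypothesis which smoothness and strong convexity alone do not supply.
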